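\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\ball}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathop{}\!\mathrm d}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{crl}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\title{On sharp growth thresholds for stochastic stabilization of sampled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that stabilizes a stochastic system in continuous time may fail when its actions are held constant between samples. This paper determines how fast the Lipschitz constant of the drift on the ball of radius $R$ may grow before such a failure becomes possible at all sampling rates. We assume a compact action set, bounded diffusion, the monotone condition, and that the squared norm is a Lyapunov function with quadratic decay. For scalar systems the threshold is $c^2R^2/(2\bar\sigma^2\log R)$, constant included, where $c$ is the decay rate and $\bar\sigma$ the noise bound. In higher dimensions the Lipschitz constant cannot be allowed to tend to infinity at any rate. If the noise-free sampled loop is also assumed to contract, the threshold there has order $\log R$. Up to each threshold, fast sampling recovers the continuous-time mean-square bound to any accuracy. Beyond it, some system with additive noise diverges almost surely under every controller whose sampling intervals are bounded above and away from zero. Under bounded noise, the scalar threshold disappears.
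\end{abstract}

\section{Introduction}\label{sec:intro}

Deterministic sample-and-hold stabilization, as developed by Clarke et al.\ \cite{CLSS}, is semi-global: the trajectory stays in a ball, and the sampling time is fitted to that ball. Global results at a fixed rate need more structure \cite{KK}. Nondegenerate Brownian noise leaves no such choice, because it eventually drives the state out of every ball. Accordingly, stochastic results typically impose global Lipschitz conditions \cite{Mao13} or Khasminskii-type dissipation \cite{Fei}. Osinenko and Yaremenko \cite{OY} (see also \cite{OYM}) considered systems
\begin{equation}\label{eqn:sys}
\diff X_t=f(X_t,U_t)\diff t+\sigma(X_t,U_t)\diff W_t,\quad X_0=x_0,
\end{equation}
with state in $\R^n$, bounded controls and a standard Brownian motion $W$. Their main theorem states that a policy with a suitable Lyapunov function remains practically stabilizing in mean after sampling. One hypothesis, which they note may be restrictive, limits the growth of the local Lipschitz constants. We ask how far it can be relaxed.

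The closest negative results that we know are due to Sun et al.\ \cite{Sun}. Besides proving stability with high probability for locally Lipschitz systems whose noise vanishes at the equilibrium, they give two scalar examples with diffusion $x^2$ and a cubic feedback. Sampling that particular feedback causes explosion or divergence with positive probability. Superlinear growth is similarly known to destabilize Euler schemes \cite{RT}, and additive noise can destabilize planar flows \cite{Sch}. These results do not locate a threshold for \eqref{eqn:sys}, and they do not exclude a better sampled controller.

\textbf{Contribution.} For the Lyapunov function $|x|^2$ and bounded diffusion, under the remaining hypotheses of \cite{OY}, Theorem~\ref{thm:main} gives matching worst-case bounds on the admissible Lipschitz growth $\Lambda(R)$ of the drift. The lower bounds hold against all controllers with sampling intervals in a compact subset of $(0,\infty)$, including event-triggered, randomized and history-dependent ones.
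\begin{itemize}
\item For $n=1$ the growth hypothesis can be relaxed by almost two powers of $R$. The deciding quantity is $\Lambda\exp(-c^2R^2/(\bar\sigma^2\Lambda))$. It comes from noise-activated escape over a barrier, in the sense of Kramers \cite{Kramers}.
\item For $n\ge2$ the hypothesis cannot be relaxed by any factor tending to infinity.
\item For $n\ge2$, contraction of the noise-free sampled loop gains exactly a factor of order $\log R$.
\end{itemize}
Sufficiency of a bounded Lipschitz constant is essentially known \cite{Mao13,OY} and appears here as a special case. Section~\ref{sec:gen} gives an explicit analytic example and treats bounded noise.

\textbf{Notation}: $|\cdot|$ is the Euclidean or Frobenius norm, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The closed ball of radius $R$ about the origin is $\ball_R$. By $\Lip_Rf$ we mean the least common Lipschitz constant of the maps $f(\cdot,u)$ on $\ball_R$. Minimum and maximum are written $\wedge,\vee$. The letter $C$ stands for positive constants that may change from line to line.

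\textbf{Abbreviations}: S\&H for ``sample-and-hold'', a.s.\ for ``almost surely''.

\section{Preliminaries}\label{sec:prelim}

Let $\{\mathcal F_t\}$ be any filtration, satisfying the usual conditions, for which $W$ is a Brownian motion. Actions lie in a compact set $\U\subset\R^m$, and policies $\mu:\R^n\to\U$ are Borel. The maps $f,\sigma$ are continuous, and locally Lipschitz in $x$ uniformly in $u$. A \emph{held trajectory} is a solution of \eqref{eqn:sys} with $X_0=x$ and $U_t\equiv u$. Its generator is denoted $\A^u$, and its law and expectation $\PP_{x,u},\E_{x,u}$. Fix $c,\bar\sigma>0$ and put $L(x)=|x|^2$.

\begin{dfn}[System classes]\label{dfn:class}
Let $\Lambda$ be a positive function. A triple $(f,\sigma,\mu)$ on $\R^n$ belongs to $\cS_n(\Lambda)$ if, for some $K,\bar\Sigma>0$ and all $x,u$,
\begin{gather}
|\sigma(x,u)|\le\bar\sigma,\qquad \langle x,f(x,u)\rangle\le K(1+|x|^2),\label{eqn:mono}\\
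\A^{\mu(x)}L(x)\le-2c|x|^2+\bar\Sigma,\label{eqn:decay}
\end{gather}
and $\Lip_Rf\le\Lambda(R)$ for all large $R$. It belongs to the subclass $\cS^0_n(\Lambda)$ if, in addition, there are $c_0,\delta_0,R_0>0$ such that the solution of $\dot\xi=f(\xi,\mu(x))$, $\xi_0=x$, satisfies
\begin{equation}\label{eqn:noisefree}
|\xi_t|\le(1-c_0t)|x|\quad\text{for } t\le\delta_0,\ |x|\ge R_0.
\end{equation}
\end{dfn}

\begin{rem}\label{rem:Gamma}
The growth hypothesis in \cite[Definition~3]{OY} bounds a quantity $\Gamma^\mu_RL$ by a concave function of $R^2$, so that $\Gamma^\mu_RL=O(R^2)$. For our $L$,
\[
\Gamma^\mu_RL\ge2\bar f_R(\bar f_R+R\Lip_Rf),\quad \bar f_R:=\sup_{x\in\ball_R}|f(x,\mu(x))|,
\]
with equality when $\sigma$ is constant. By \eqref{eqn:decay}, $\bar f_R\ge cR/2$ for large $R$, so the hypothesis forces $\Lip_Rf$ to be bounded. All other requirements of that definition hold in $\cS_n(\Lambda)$.
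\end{rem}

\begin{dfn}[Surviving sampling]\label{dfn:survive}
A policy $\mu$ \emph{survives sampling} if for each $\eps>0$ there are $\bar\delta,C>0$ with the following property. For every $\delta\le\bar\delta$, the S\&H control $U_t=\mu(X_{k\delta})$, $t\in[k\delta,(k+1)\delta)$, yields
\begin{equation}\label{eqn:goal}
\E|X_t|^2\le\frac{\bar\Sigma}{2c}+\eps+C\frac{1+|x_0|^8}{(1+t)^2}\quad\text{for all } x_0,t.
\end{equation}
\end{dfn}

\begin{rem}
The level $\bar\Sigma/(2c)$ is the one that \eqref{eqn:decay} gives for continuous feedback. Estimate \eqref{eqn:goal} implies practical convergence in mean, with a reaching time uniform over bounded initial states, and a bound in probability uniform in time.
\end{rem}

\begin{dfn}[Defeating sampling]\label{dfn:defeat}
A \emph{sampled controller} consists of stopping times $0=t_0<t_1<\dots$ and $\mathcal F_{t_k}$-measurable actions held on $[t_k,t_{k+1})$, where $\delta\le t_{k+1}-t_k\le\Delta$ for some constants $0<\delta\le\Delta<\infty$. A system \emph{defeats sampling} if $|X_t|\to\infty$ a.s.\ for every sampled controller and every $x_0$.
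\end{dfn}

By \eqref{eqn:mono}, $\A^u(1+|x|^p)\le C_p(1+|x|^p)$ for even $p\ge2$. Hence trajectories never explode, $e^{-C_pt}(1+|X_t|^p)$ is a supermartingale under any control, and
\begin{equation}\label{eqn:moment}
\E_{x,u}(1+|X_t|^p)\le e^{C_pt}(1+|x|^p).
\end{equation}

The next two lemmas reduce both definitions to one-step estimates far from the origin. The first uses time-dependent concave transforms, an idea from subgeometric ergodic theory \cite{DFMS}. The second adapts the usual supermartingale test for transience \cite[Ch.~8]{MT}.

\begin{lem}\label{lem:survive}
Assume \eqref{eqn:mono}, \eqref{eqn:decay}, and that for some $R_1,\delta_1>0$
\begin{equation}\label{eqn:far}
\E_{x,\mu(x)}|X_\delta|^8\le|x|^8-\delta|x|^6
\end{equation}
whenever $|x|\ge R_1$ and $\delta\le\delta_1$. Then $\mu$ survives sampling.
\end{lem}

\begin{proof}
Let $\delta\le\delta_1\wedge1\wedge(2c)^{-1}$. The constants below do not depend on $\delta$. With $V=1+|x|^8$, \eqref{eqn:moment} and \eqref{eqn:far} give, for all $x$,
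\[
\E_{x,\mu(x)}V(X_\delta)\le V(x)-\delta V(x)^{3/4}+C\delta.
\]
For $v\ge1$ and $s\ge0$ put $\varphi_s(v)=v\,w^{-2}$, where $w=v^{1/4}+s/4$. Then $\partial_v\varphi_s=\frac12w^{-2}+\frac s8w^{-3}$ and $\partial_s\varphi_s=-\frac12vw^{-3}$. So $\varphi$ is concave in $v$, convex in $s$, and
\[
0\le\partial_v\varphi_s\le(1+s/4)^{-2},\qquad -v^{3/4}\partial_v\varphi_s\le\partial_s\varphi_s.
\]
The tangent inequalities in $v$ and in $s$ yield
\[
\E_{x,\mu(x)}\varphi_s(V(X_\delta))\le\varphi_{s+\delta}(V(x))+C\delta(1+s/4)^{-2}.
\]
Apply this with $s=0,\delta,\dots,(k-1)\delta$. Since $\varphi_0(V(x))\ge|x|^4$, the S\&H trajectory satisfies
\begin{equation}\label{eqn:fourth}
\E|X_{k\delta}|^4\le C+CV(x_0)(1+k\delta)^{-2}.
\end{equation}

Now fix $R\ge1$. For $x\in\ball_R$ and all $z,u$, local Lipschitz continuity and \eqref{eqn:mono} give
\[
\A^uL(z)\le\A^uL(x)+C_R(|z-x|+|z-x|^2).
\]
Moreover, $\E_{x,u}|X_t-x|^2\to0$ as $t\to0$, uniformly on $\ball_R\times\U$, by local boundedness of the coefficients and \eqref{eqn:moment} with $p=4$. Thus, for $\delta$ small depending on $R$,
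\[
\E_{x,\mu(x)}L(X_\delta)\le(1-2c\delta)L(x)+\delta\Big(\bar\Sigma+\frac{1+C|x|^4}{R^2}\Big)
\]
on $\ball_R$. Outside $\ball_R$ the same inequality follows from \eqref{eqn:moment}, with $C$ independent of $R$. Inserting \eqref{eqn:fourth} and summing the recursion gives
\[
\E|X_{k\delta}|^2\le\frac{\bar\Sigma+CR^{-2}}{2c}+CV(x_0)(1+k\delta)^{-2}.
\]
Use \eqref{eqn:moment} between samples, and take first $R$ large and then $\bar\delta$ small.
\end{proof}

\begin{lem}\label{lem:defeat}
Assume \eqref{eqn:mono} and $\sigma\equiv\sigma_0I$ with $\sigma_0>0$. Put $\Psi(x)=1/(1\vee|x|)$. Suppose that for all $0<\delta\le\Delta$ there is $R_1$ such that
\begin{equation}\label{eqn:escape}
\E_{x,u}\max_{\delta\le t\le\Delta}\Psi(X_t)\le\Psi(x)\quad\text{for }|x|\ge R_1,\ u\in\U.
\end{equation}
Then the system defeats sampling.
\end{lem}

\begin{proof}
Fix a sampled controller and let $Y_k=X_{t_k}$. On $[t_k,t_{k+1}]$ the state coincides with a held trajectory driven by the Brownian increments after $t_k$. So $\E[\Psi(Y_{k+1})\mid\mathcal F_{t_k}]\le\Psi(Y_k)$ when $|Y_k|\ge R_1$. Let $R'>R\ge R_1\vee1$. By optional stopping, once $\{Y_k\}$ has left $\ball_{R'}$, it returns to $\ball_R$ with probability at most $R/R'$.

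It does leave $\ball_{R'}$ a.s. Indeed, by Girsanov's theorem, a held trajectory from $\ball_{R'}$ has a uniformly positive probability of staying in $\ball_{R'+2}$ on $[0,\Delta]$ and outside $\ball_{R'}$ on $[\delta,\Delta]$. Letting $R'\to\infty$ shows that $|Y_k|\to\infty$ a.s.

Finally, let $\tau$ be the first time $t\ge T$ with $X_t\in\ball_R$. By the supermartingale behind \eqref{eqn:moment}, there is $R''$, independent of $T$, such that given $\tau<\infty$ the state stays in $\ball_{R''}$ on $[\tau,\tau+\Delta]$ with probability at least $1/2$. This interval contains a sampling time. Therefore
\[
\PP[\tau<\infty]\le2\,\PP[\exists k\ge T/\Delta:\ |Y_k|\le R''],
\]
which tends to zero as $T\to\infty$.
\end{proof}

We recall two facts \cite[Sec.~5.5]{KS} about a non-explosive scalar diffusion with locally Lipschitz drift $b$ and constant noise $\sigma_0>0$. Let $\mathsf s(v)=\exp(-2\sigma_0^{-2}\int_0^vb)$ and $z_1<z_2$. Whenever the integrals converge, the mean passage time from $z_1$ to $z_2$ is $\int_{z_1}^{z_2}m$, where
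\[
m(v)=2\sigma_0^{-2}\,\mathsf s(v)\int_{-\infty}^v\frac{\diff w}{\mathsf s(w)},
\]
and the probability of ever descending from $z_2$ to $z_1$ is $\int_{z_2}^\infty\mathsf s\big/\int_{z_1}^\infty\mathsf s$.

The scalar analysis is built on the drift and potential
\[
\beta(z)=(|z|-1)\wedge\tfrac14,\qquad\Phi(z)=-\int_{-1}^z\beta.
\]
Here $\Phi(z)=(1+z)^2/2$ on $[-\frac54,0]$, $\Phi(-z)=1-\Phi(z)$, and $\Phi'=-\frac14$ for $|z|\ge\frac54$. Thus $\Phi$ has a well at $-1$ and a barrier of height one at $1$. We need a finite-time form of Kramers' escape estimate that loses no power of $H$ in the prefactor.

\begin{lem}\label{lem:kramers}
Let $\diff Z_s=\beta(Z_s)\diff s+H^{-1/2}\diff B_s$ with a Brownian motion $B$. There are absolute constants $\gamma,H_0>0$ such that, for $H\ge H_0$, $H^3\le S\le e^{2H}$ and any $Z_0=z$,
\[
\PP[Z\text{ reaches }z+S/64\text{ by time }S]\ge\gamma Se^{-2H}.
\]
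\end{lem}

\begin{proof}
The shape of $\Phi$ gives $\nu:=\int_{-\infty}^{5/4}e^{-2H\Phi}\le CH^{-1/2}$ and $\int_{-5/4}^\infty e^{2H\Phi}=\nu e^{2H}$. The function $m(v)=2H\int_{-\infty}^ve^{2H(\Phi(v)-\Phi(w))}\diff w$ satisfies
\[
m(v)\le\begin{cases}
4,&v\le-5/4,\\
4+H/2,&-5/4\le v\le-1,\\
4+2H\nu e^{2H\Phi(v)},&v\ge-1.
\end{cases}
\]
Since $\Phi(6)<0$, we have $m\le5$ on $[6,\infty)$ for large $H$. The passage time $\tau$ from $-1$ to $6$ has mean $T\le28+2H\nu^2e^{2H}\le Ce^{2H}$.

Cut $[z,z+S/64]$ into its parts below $-1$, in $[-1,6]$ and above $6$, some possibly empty. The three passage times are independent. The outer two have total mean at most $5S/64+H\le S/6$, so their sum is at most $S/3$ with probability at least $1/2$. The middle one is stochastically dominated by $\tau$. It remains to bound $\PP[\tau\le2S/3]$ from below.

Start at $-1$, put $s=S/3$, and let $\tau'$ be the first time in $[s,\infty)$ at which $Z\le-1$. Let $p=\PP[\tau<\tau']$. On $\{\tau'<\tau\}$ the mean remaining passage time is at least $T$. Hence $T\ge(1-p)(s+T)$, that is,
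\[
p\ge s/(s+T)\ge Se^{-2H}/C.
\]
If $2s<\tau<\tau'$, then $Z$ stays in $(-1,6)$ during $[s,2s]$. On that interval the generator maps $H(z-1)^2$ to a function that is at least $1$, so all mean exit times are at most $25H$. By iterating Markov's inequality, such a stay has probability at most $2^{-\lfloor s/(50H)\rfloor}\le e^{-2H}$. Thus $\PP[\tau\le2s]\ge(S/C-1)e^{-2H}$, which suffices for large $H$.
\end{proof}

\section{Main theorem}\label{sec:main}

\begin{thm}[Growth thresholds]\label{thm:main}
Consider one of the following classes, together with the indicated function $Q$:
\begin{enumerate}
\item[(i)] $\cS_1(\Lambda)$, with $Q(R)=\Lambda(R)\exp\Big(-\dfrac{c^2R^2}{\bar\sigma^2\Lambda(R)}\Big)$;
\item[(ii)] $\cS_n(\Lambda)$, $n\ge2$, with $Q(R)=\Lambda(R)$;
\item[(iii)] $\cS^0_n(\Lambda)$, $n\ge2$, with $Q(R)=\Lambda(R)/\log R$.
\end{enumerate}
If $\limsup_{R\to\infty}Q(R)<\infty$, the policy of every member of the class survives sampling. If $Q(R)\to\infty$, the class contains a system that defeats sampling. This system has additive noise and a continuous policy with $\langle x,f(x,\mu(x))\rangle=-c|x|^2$.
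\end{thm}

\begin{proof}
After some settings, the S\&H analysis verifies \eqref{eqn:far} for bounded $Q$. We then construct systems satisfying \eqref{eqn:escape} when $Q\to\infty$.

\textbf{Settings.} For $M\ge1$ let $\lambda_M(R)$ be the unique positive root of
\[
\lambda\exp\big(-c^2R^2/(\bar\sigma^2\lambda)\big)=M.
\]
It is continuous and increasing in $M$ and $R$. In (i), $Q(R)-M$ has the sign of $\Lambda(R)-\lambda_M(R)$. Substituting multiples of $R^2/\log R$ for $\lambda$ shows that, uniformly for $1\le M\le\log R$,
\begin{equation}\label{eqn:asym}
\lambda_M(R)\sim\frac{c^2R^2}{2\bar\sigma^2\log R},\qquad R\to\infty.
\end{equation}

\textbf{S\&H analysis.}

\textit{Case 1: class (i), with $Q(R)\le M$ for large $R$.}

By reflection it suffices to treat large $x>0$. Hold $u=\mu(x)$, let $\delta\le1$, and put
\[
\lambda=\lambda_M(x+1),\quad a=cx-\frac{\bar\Sigma}{2x},\quad\ell=\frac a\lambda,\quad H=\frac{a^2}{\bar\sigma^2\lambda}.
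\]
By \eqref{eqn:asym}, as $x\to\infty$ we have $\ell\to0$, $H\to\infty$, $\lambda=o(x^2)$ and $\lambda e^{-H}\to M$. Constants below are independent of $x$ and $\delta$. Since $f(x,u)\le-a$ by \eqref{eqn:decay},
\[
f(y,u)\le g(y):=\lambda(|y-x|-\ell),\qquad0\le y\le x+\ell.
\]
Let $\tau$ be the exit time from $(0,x+\ell)$. Put $Y_t=X_{t\wedge\tau}$ and $Z_t=(Y_t-x)/\ell\le1$. Before $\tau$, the drift of $Z$ is at most $\lambda(|Z|-1)$ and its squared diffusion is at most $\lambda/H$.

We first show that upward moves are rare. Define $\phi=0$ on $(-\infty,-1]$ and
\[
\phi(z)=2H\int_{-1}^z\!\int_{-1}^ve^{2H(\Phi(v)-\Phi(w))}\diff w\diff v,\quad|z|\le1.
\]
On $(-1,1)$ it solves $\phi''/(2H)+(|z|-1)\phi'=1$. It is nondecreasing, convex, $C^1$ and piecewise $C^2$. It\^o's formula therefore gives $\E\phi(Z_t)\le\phi(0)+\lambda t$. The integral $\int_{-1}^ve^{-2H\Phi}$ is at most $H^{-1/2}$ for $v\le0$, and at least $e^{-1}H^{-1/2}$ for $v\ge0$. Consequently
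\[
\phi(0)\le2e^H,\quad\phi(\tfrac18)\ge\frac{H^{1/2}e^H}{4e},\quad\phi(1)\ge2e^{2H-2},
\]
where the last bound uses only $v\in[1-H^{-1/2},1]$. For $t\le1$ we get $\E\phi(Z_t)\le Ce^H$, whence $\PP[Z_t\ge\frac18]\le CH^{-1/2}$. So for large $x$,
\begin{equation}\label{eqn:rare}
\E Z_t^+\le\tfrac14,\qquad\PP[Z_t=1]\le Ce^{-H}\le C/\lambda.
\end{equation}

Next we estimate the downward progress. Write $g(y)=\lambda(x-\ell-y)+2\lambda(y-x)^+$. By convexity, $8y^7(x-\ell-y)\le(x-\ell)^8-y^8$. Since $g\ge0$ at both exit points, $w(t)=\E Y_t^8$ satisfies, for almost all $t\le1$,
\begin{align*}
w'&\le\E\big[8Y_t^7g(Y_t)+28\bar\sigma^2Y_t^6\big]\\
&\le\lambda\big((x-\ell)^8-w\big)+4\lambda\ell(x+1)^7+Cx^6\\
&\le\lambda\big(x^8-3\ell x^7-w\big).
\end{align*}
The last step holds for large $x$ because $\lambda\ell=a\to\infty$. Hence $w(\delta)\le x^8-3\ell x^7(1-e^{-\lambda\delta})$.

Applying \eqref{eqn:moment} after $\tau$, and then \eqref{eqn:rare}, gives
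\[
\E X_\delta^8-w(\delta)\le C\delta\big(1+x^8\,\PP[Z_\delta=1]\big)\le C\delta x^8/\lambda.
\]
As $\ell\ge cx/(2\lambda)$ and $1-e^{-\lambda\delta}\ge\frac\delta2(\lambda\wedge\delta^{-1})$, we obtain
\[
\E X_\delta^8\le x^8-\frac{\delta x^8}{\lambda}\Big(\frac{3c}4(\lambda\wedge\delta^{-1})-C\Big).
\]
The bracket exceeds $1$ once $x$ and $1/\delta$ exceed fixed constants. Since $\lambda\le x^2$, \eqref{eqn:far} follows.

\textit{Case 2: classes (ii) and (iii), with $Q$ bounded.}

If $\Lip_Rf$ is bounded, the noise-free solution satisfies $|\xi_t-x|\le Ct|x|$ for $|x|\ge1$, $t\le1$. Then \eqref{eqn:decay} gives $\frac{\diff}{\diff t}|\xi_t|^2\le-c|x|^2$ for large $|x|$ and small $t$, which implies \eqref{eqn:noisefree}. So it suffices to treat (iii), with $\Lip_Rf\le A\log R$ for large $R$.

Hold $u=\mu(x)$ with $|x|$ large, and put $\lambda=A\log(2|x|)$. Take $\delta\le\min\{1,\delta_0,1/(2c_0),1/(4A)\}$, so that $e^{\lambda\delta}\le(2|x|)^{1/4}$. Let
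\[
N_t=\int_0^t\sigma(X_s,u)\diff W_s,\qquad D=X_\delta-\xi_\delta-N_\delta,
\]
and $\Omega_0=\{\max_{t\le\delta}|N_t|\le|x|^{1/2}\}$. On $\Omega_0$, Gr\"onwall's inequality gives $|X_t-\xi_t|\le e^{\lambda\delta}|x|^{1/2}<|x|$ until $X$ leaves $\ball_{2|x|}$. So $X$ does not leave that ball by time $\delta$, and
\[
|D|\le\lambda\delta e^{\lambda\delta}|x|^{1/2}\le\delta|x|^{7/8}\quad\text{on }\Omega_0.
\]
The Burkholder--Davis--Gundy inequality with exponent $32$ gives $\PP[\Omega_0^c]\le C(\delta/|x|)^{16}$, while $\|D\|_{16}\le C|x|$ by \eqref{eqn:moment}. By H\"older's inequality, $\|D\|_8\le\delta|x|^{7/8}+C\delta$.

The function $w(t)=\E|\xi_\delta+N_t|^8$ satisfies $w'\le28\bar\sigma^2w^{3/4}$, so $\|\xi_\delta+N_\delta\|_8^2\le|\xi_\delta|^2+7\bar\sigma^2\delta$. Altogether,
\begin{align*}
\|X_\delta\|_8&\le(1-c_0\delta)|x|+\delta|x|^{7/8}+C\delta\\
&\le(1-c_0\delta/2)|x|
\end{align*}
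outside a ball independent of $\delta$. This implies \eqref{eqn:far}. Lemma~\ref{lem:survive} now proves the first assertion for all three classes.

\textbf{Counterexamples.}

\textit{Case 3: class (i), with $Q\to\infty$.}

Choose a continuous nondecreasing $q\ge1$ with $q\to\infty$ and $q(R)\le Q(R)\wedge\log R$ for large $R$. Put $\lambda_*(R)=\lambda_{q(R)}(R)$ and
\[
\lambda(y)=3c\vee\lambda_*((y-1)^+),\qquad\ell(y)=cy/\lambda(y).
\]
Then $\ell(y)\le y/3$, and $\ell(y)=O(\log y/y)$ by \eqref{eqn:asym}. The actions are the points $y\in[0,\infty]$, identified with $[0,1]$ through $y/(1+y)$. Take $\sigma\equiv\bar\sigma$ and $\mu(x)=|x|$. Let $f$ be odd in $x$, with $f(x,\infty)=cx$ and
\begin{equation}\label{eqn:notch}
f(x,y)=cx\wedge\big(\lambda(y)|x-y|-cy\big),\qquad x\ge0.
\end{equation}
Then $|f(x,y)|\le c|x|$ and $f(x,\mu(x))=-cx$. For $x\ge0$, $f(x,y)=cx$ outside the notch $\mathcal N_y=[y-3\ell(y),y+3\ell(y)]$. In particular $f$ is continuous, also at $y=\infty$. For large $R$, only notches with $y\le R+1$ meet $\ball_R$. Hence $\Lip_Rf\le\lambda(R+1)=\lambda_*(R)\le\Lambda(R)$, and the system lies in $\cS_1(\Lambda)$.

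We verify \eqref{eqn:escape} for large $x>0$, with all estimates uniform in the held action $y$. Decreasing $\delta$ only strengthens \eqref{eqn:escape}, so assume $c\delta\le1$.

First, no action moves the state down by much. Put $\omega=A\log x/x$ with a constant $A\ge8\bar\sigma^2/c$. The set $\mathcal N_y\cap[x/2,\infty)$ is empty if $y<x/4$. So for $A$ large enough its length is at most $\omega/8$, for every $y$. For $v\ge x/2$ it follows that
\[
\int_v^{v+\omega}\!f(\cdot,y)\ge cv\omega-2c(v+\omega)\frac\omega8\ge\frac{cA}4\log x.
\]
Thus the scale density obeys $\mathsf s(v+\omega)\le x^{-4}\mathsf s(v)$ for $v\ge x/2$. It is integrable at infinity, and
\begin{equation}\label{eqn:nodrop}
\PP_{x,y}[X\text{ ever reaches }x-\omega]\le x^{-4}.
\end{equation}

Second, let $\eta=c\delta/128$, and let $p$ be the probability that $X$ reaches $(1+\eta)x$ by time $\delta$. We claim that
\begin{equation}\label{eqn:p}
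p\,x^2/\log x\to\infty\quad\text{as }x\to\infty.
\end{equation}
Put $y'=y$ if $y\in[x/2,2x]$, and $y'=x$ otherwise. In the latter case $\mathcal N_y$ misses $\mathcal I=[3x/4,3x/2]$. In both cases, writing $\lambda=\lambda(y')$ and $\ell=\ell(y')$,
\[
f(v,y)\ge f(v,y')\ge cy'\beta\big((v-y')/\ell\big),\qquad v\in\mathcal I.
\]
Let $\tilde X$ have the last expression as its drift on all of $\R$, with the same noise and initial state as $X$. The noise cancels in $X-\tilde X$, so $X\ge\tilde X$ until $X$ leaves $\mathcal I$.

The process $Z_s=(\tilde X_{s/\lambda}-y')/\ell$ is that of Lemma~\ref{lem:kramers}, with $H=c^2y'^2/(\bar\sigma^2\lambda)$. By \eqref{eqn:asym}, $\lambda$ has order $x^2/\log x$, $H\sim2\log x$, and $\lambda e^{-H}\sim q(y'-1)\to\infty$. Hence the lemma applies with $S=\lambda\delta$. Since $\ell S/64=cy'\delta/64\ge\eta x$, it gives, together with \eqref{eqn:nodrop},
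\[
p\ge\gamma\delta\,\frac{(\lambda e^{-H})^2}{\lambda}-x^{-4}.
\]
This proves \eqref{eqn:p}.

Now apply \eqref{eqn:nodrop} again from the point $(1+\eta)x$. With probability at least $p/2$, we have $X_t\ge(1+\eta/2)x$ for all $t\ge\delta$. Since $\Psi\le1$,
\[
x\,\E_{x,y}\sup_{t\ge\delta}\Psi(X_t)\le\frac{x}{x-\omega}+x^{-3}-\frac p2\cdot\frac{\eta}{2+\eta}.
\]
The first two terms sum to $1+O(\log x/x^2)$. By \eqref{eqn:p}, the right-hand side is below $1$ for large $x$. Negative $x$ are symmetric, so Lemma~\ref{lem:defeat} applies.

\textit{Case 4: classes (ii) and (iii), with $Q\to\infty$.}

Let $\sigma\equiv\sigma_0I$ with any $0<\sigma_0\le\bar\sigma/\sqrt n$. It suffices to work in the plane. Further coordinates can be given the decoupled drift $-cx_i$, because Lemma~\ref{lem:defeat} allows an arbitrary filtration.

Choose a smooth nondecreasing $q\ge1$ with $q\to\infty$, $rq'(r)\le1$ and $q=o(Q)$. Let $\U$ be the closed unit disc, $J$ the rotation by $\pi/2$, and $\hat x=x/|x|$. Let $\chi$ be a smooth nondecreasing function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\mu(x)=-x/(1\vee|x|)$ and
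\begin{equation}\label{eqn:planar}
\begin{aligned}
f(x,u)=-cx+\chi(|x|)\big[&2c(1+\langle u,\hat x\rangle)x\\
&+\lambda(|x|)\,G\,Jx\big],
\end{aligned}
\end{equation}
where
\[
\begin{array}{lll}
\lambda(r)=q(r),&G=1&\text{in (ii)},\\
\lambda(r)=q(r)\log r,&G=\langle u,J\hat x\rangle&\text{in (iii)}.
\end{array}
\]
Then $\langle x,f(x,u)\rangle\le3c|x|^2$, $\langle x,f(x,\mu(x))\rangle=-c|x|^2$ and $\Lip_Rf=O(\lambda(R))=o(\Lambda(R))$. In (iii), the noise-free held trajectory is $\xi_t=e^{-ct}x$, so \eqref{eqn:noisefree} holds. Both systems therefore lie in their classes.

Fix $\delta\le\Delta$ and hold an action $u$. Limits below are as $|x|\to\infty$, uniformly in $u$. Let $\kappa=|u|$ and $r_t=|X_t|$, and let $\psi_t$ be the angle from $-u$ to $X_t$ (from any fixed direction if $u=0$). While $r\ge2$,
\begin{align*}
\diff\log r&=c(1-2\kappa\cos\psi)\diff t+\sigma_0r^{-1}\diff B^1,\\
\diff\psi&=\lambda(r)\,G\diff t+\sigma_0r^{-1}\diff B^2,
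\end{align*}
where $B^1,B^2$ are Brownian motions, and $G=\kappa\sin\psi$ in (iii).

Put $b=e^{3c\Delta+1}$. Let $\tau$ be the minimum of $\Delta$ and the exit time from the annulus $|x|/b<r<b|x|$. By Doob's inequality, the martingale part of $\log r$ on $[0,\tau]$ has a maximum modulus of mean square $O(|x|^{-2})$. Hence the annulus is left by time $\Delta$ with probability $O(|x|^{-2})$. On the annulus, $\lambda(r)/\lambda_0\to1$ uniformly, where $\lambda_0=\lambda(|x|)\to\infty$. We claim that
\begin{equation}\label{eqn:avg}
\max_{t\le\tau}\int_0^t\big(\kappa\cos\psi_s-\tfrac14\big)\diff s\to0\quad\text{in probability}.
\end{equation}

In (ii), It\^o's formula for $\lambda_0^{-1}\sin\psi$ shows that $\max_{t\le\tau}|\int_0^t\cos\psi_s\diff s|\to0$ in probability. This gives \eqref{eqn:avg}.

In (iii) we may assume $\kappa>1/4$, so that $\lambda(r)\kappa\ge\lambda_0/8$. On the annulus, $d:=\sigma_0^2/(2r^2)$ lies in $[b^{-4}d_0,d_0]$, where $d_0=\sigma_0^2b^2/(2|x|^2)$. Put $h=16d_0/\lambda_0$ and $v=1-\cos\psi$. The drift of $\log(v+h)$ is
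\begin{multline*}
\frac{\sin^2\psi}{v+h}\Big(\lambda(r)\kappa-\frac d{v+h}\Big)+\frac{d\cos\psi}{v+h}\\
\ge\frac{(\lambda_0/16)\sin^2\psi+d\cos\psi}{v+h}.
\end{multline*}
Where $\cos\psi\ge1/4$, we have $\sin^2\psi\ge v$, and this is at least $\lambda_0/(64b^4)$. Elsewhere it is at least $-d_0\ge-1$. The range of $\log(v+h)$ has length $\log(1+2/h)=O(\log|x|)$. So the expected time spent in $\{\cos\psi\ge1/4\}$ before $\tau$ is $O(\log|x|/\lambda_0)=O(1/q(|x|))$. This proves \eqref{eqn:avg}.

It follows that, with probability $1-o(1)$, $\log(r_t/|x|)\ge ct/2-c\delta/4$ for all $t\le\Delta$. On this event the variable $|x|\max_{\delta\le t\le\Delta}\Psi(X_t)$ is at most $e^{-c\delta/4}$. It is at most $b$ unless the annulus is left, and it is always at most $|x|$. Its mean is therefore at most $e^{-c\delta/4}+o(1)$. This gives \eqref{eqn:escape}, and Lemma~\ref{lem:defeat} completes the proof.
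\end{proof}

\begin{rem}
The form of $Q$ in (i) has a simple interpretation. At distance $R$, a held action is only guaranteed to gain a length $cR/\Lambda$, after which the state rests in a well. It escapes outwards during the step with probability of order $\Lambda\delta e^{-2H}$, where $H=c^2R^2/(\bar\sigma^2\Lambda)$, and then loses a length of order $cR\delta$. The ratio of this expected loss to the gain is $(\delta Q)^2$.
\end{rem}

\begin{crl}\label{crl:sharp}
The following statements hold.
\begin{enumerate}
\item[(a)] Let $\Lambda(R)=\theta R^2/\log R$ for large $R$. All policies in $\cS_1(\Lambda)$ survive sampling if and only if $\theta\le c^2/(2\bar\sigma^2)$.
\item[(b)] For scalar systems satisfying \eqref{eqn:mono} and \eqref{eqn:decay}, the condition $\Gamma^\mu_RL=o(R^4/\log R)$ is sufficient for surviving sampling, and $\Gamma^\mu_RL=O(R^4/\log R)$ is not.
\item[(c)] For any function $\zeta(R)\to\infty$, there is a smooth planar control-affine system with additive noise that satisfies \eqref{eqn:mono}, \eqref{eqn:decay} and $\Gamma^\mu_RL\le R^2\zeta(R)$ for large $R$, and that defeats sampling.
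\end{enumerate}
\end{crl}

\begin{proof}
In (a), $Q(R)=\theta R^{2-c^2/(\bar\sigma^2\theta)}/\log R$. For (b), Remark~\ref{rem:Gamma} gives $\Gamma^\mu_RL\ge cR^2\Lip_Rf$ for large $R$, so (a) yields sufficiency. The system \eqref{eqn:notch} has $\bar f_R=cR$ and hence $\Gamma^\mu_RL=O(R^4/\log R)$. For (c), take \eqref{eqn:planar} in class (ii) with $\Lambda=\zeta^{1/3}$. Then $\bar f_R\le R\Lambda(R)$, so $\Gamma^\mu_RL\le4R^2\Lambda(R)^2$.
\end{proof}

\begin{rem}
In the counterexample for (iii), the noise-free S\&H trajectory is exactly $e^{-ct}x_0$, for every sampling time. With noise and continuous feedback, the state is an Ornstein--Uhlenbeck process. Thus sampling and noise are each harmless alone. Together they cause a.s.\ divergence, however small $\delta$ and $\sigma_0$ are.
\end{rem}

\section{Generalizations and applications}\label{sec:gen}

The system \eqref{eqn:notch} was designed to attain the exact constant. At the price of a logarithm in the Lipschitz growth, the same failure occurs in an elementary control-affine system.

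\begin{thm}\label{thm:analytic}
Let $\U\subset\R^2$ be the closed unit disc, $n=1$, $\sigma\equiv\sigma_0>0$ and
\[
f(x,u)=cx\,(1+2u_1\cos x^2+2u_2\sin x^2).
\]
The policy $\mu(x)=-(\cos x^2,\sin x^2)$ gives the closed loop $\diff X_t=-cX_t\diff t+\sigma_0\diff W_t$. Nevertheless, the system defeats sampling.
\end{thm}

\begin{proof}
Hold $u$ and put $a(y)=2c(1+2u_1\cos y+2u_2\sin y)$. The generator of $Y=X^2$ is $(ya(y)+\sigma_0^2)\partial_y+2\sigma_0^2y\,\partial_y^2$. The periodic function
\[
h(y)=\frac1{2\sigma_0^2}\int_0^\infty\exp\Big(-\frac1{2\sigma_0^2}\int_{y-s}^ya\Big)\diff s
\]
solves $2\sigma_0^2h'+ah=1$. Since $\int_{y-s}^ya=2cs+O(1)$, it lies between two positive constants independent of $u$. Let $\bar h$ be its mean, and put $F(y)=\int_0^yh=\bar hy+O(1)$. For large $Y$, the process $\log F(Y)$ has drift $1/\bar h+O(1/Y)$ and squared diffusion $O(1/Y)$.

Stop $Y$ at $x^2/2$. By Doob's inequality, outside an event of probability $O(x^{-2})$,
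\[
\log(Y_t/x^2)\ge\frac t{\bar h}-\Big(\frac\delta{2\bar h}\wedge\frac12\Big),\qquad t\le\Delta,
\]
and in particular the stopping does not occur. Hence $|x|\,\E_{x,u}\max_{\delta\le t\le\Delta}\Psi(X_t)\le e^{-\delta/(4\bar h)}+O(1/|x|)$, uniformly in $u$. Lemma~\ref{lem:defeat} applies.
\end{proof}

Bounded noise models are proposed in \cite[Sec.~IV]{OY} as a way to dispense with growth conditions, with a sampling time that depends on the starting ball. For scalar systems the contrast with Brownian noise is stronger: any one sampling time serves all initial states.

\begin{thm}\label{thm:bounded}
Let $n=1$ and assume \eqref{eqn:mono} and \eqref{eqn:decay}, with no condition on the growth of $\Lip_Rf$. Apply $\mu$ in S\&H mode, with any $\delta>0$, to
\[
\dot X_t=f(X_t,U_t)+\sigma(X_t,U_t)Z_t,
\]
where $Z$ is measurable and $|Z_t|\le1$. Then there is $r$, independent of $x_0$ and $Z$, such that $|X_t|\le r$ for all large $t$.
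\end{thm}

\begin{proof}
Choose $r_0\ge1$ with $cr_0-\bar\Sigma/(2r_0)\ge\bar\sigma+2$. By \eqref{eqn:mono}, there is $r\ge r_0$ such that trajectories from $\ball_{r_0}$ stay in $\ball_r$ for a time $\delta$.

Suppose $x=X_{k\delta}>r_0$, and put $\ell=1/(1+\Lip_xf)$. By \eqref{eqn:decay}, the velocity under the held action is at most $-1$ on $[x-\ell,x]$. So the state does not exceed $x$ during the step, and it ends at or below $x-(\delta\wedge\ell)$. If it meets $\ball_{r_0}$, it remains in $\ball_r$ until the step ends. The case $x<-r_0$ is symmetric.

Thus $|X_t|\le r\vee|X_{k\delta}|$ throughout each step. A step that starts outside $\ball_r$ either ends in $\ball_r$ or reduces the norm by at least $\delta\wedge\ell$. As $\ell$ is bounded below along the trajectory, the claim follows.
\end{proof}

The thresholds of Theorem~\ref{thm:main} are worst-case statements, so an individual system beyond them may still be stabilizable. The theorem does not cover profiles $\Lambda$ for which $Q$ is unbounded without tending to infinity. Its positive part uses $L=|x|^2$ and bounded diffusion. The exact thresholds for general Lyapunov functions and for diffusions of linear growth are not determined here.

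\end{document}
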